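# THE MINIMAX REGRET OF MEAN-REVERTING LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear bandits whose hidden parameter follows a Gaussian mean-reverting process with reversion rate $\rho$. The upper and lower bounds of Meng and Wu on the steady-state regret differ by a factor of order $1/\rho$. We close this gap. For every dimension $d\ge2$, every reversion rate and all levels of evolution and observation noise, we determine the minimax regret over compact action sets up to universal constants. The rate has three regimes, and both earlier bounds are polynomially loose when $\rho\ll1/d$. The lower bound holds on the sphere. The upper bound holds on every compact action set, and is attained by a Kalman-filter policy that chooses actions in pairs. We also show that greedy filtering does not attain this rate.

***Index Terms***— Linear Bandits, Mean Reversion, Minimax Regret, Kalman Filtering

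## 1. INTRODUCTION

A bandit learner sees only the rewards of the actions it takes, so it pays for information with reward. In a fixed environment this cost eventually becomes negligible. In a drifting environment old observations lose their value, and the learner must keep paying. The natural measure of performance is then the long-run regret per round.

Meng and Wu [1] study this quantity for a $d$-dimensional linear bandit whose parameter reverts to a long-term mean at rate $\rho$. Let $L$ be the largest norm of an action, and let $\sigma_w$ and $\sigma_e$ be the levels of evolution and observation noise. Their Theorem 1 gives a lower bound of order $L\sigma_w\sqrt{d\rho}$ on a hypercube. Their Theorem 4 gives an upper bound of order $L\sigma_w\sqrt{d/\rho}$ for greedy Kalman filtering when $\sigma_e=\sigma_w$. As $\rho\to0$, the first bound vanishes and the second diverges.

We prove that the minimax steady-state regret is, up to universal constants,

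$$
\Psi=L\sigma_w\min\left\{\sqrt{\frac d\rho},\ \ d^{3/2}\rho^{1/2}+d^{5/6}\rho^{1/6}\Big(1+\frac{\sigma_e^2}{L^2\sigma_w^2}\Big)^{1/3}\right\}. \tag{1}
$$

There are no logarithmic factors, and noiseless observations are allowed. The upper bound assumes no convexity, curvature or finiteness of the action set. Its proof rests on the fact that the optimal reward, as a function of the state, has small curvature on average under the stationary law.

Steady-state regret was studied for independent Brownian arms by Slivkins and Upfal [2], and for autoregressive arms by Chen *et al.* [3]. Min and Russo [4] give general bounds through entropy rates and rate-distortion functions. For autoregressive linear bandits with unit stationary variance, Zhu *et al.* [5] bound the regret against an oracle that knows the previous state. Their bound remains of order $d$ as the drift slows. With zero long-term mean, our model is the time-varying Gaussian process bandit of Bogunovic *et al.* [6] with a linear kernel and drift $\epsilon=\rho(2-\rho)$. For kernels with polylogarithmic information gain, Mandl and Kekkonen [7] recently obtained regret $\tilde O(\epsilon^{1/4})$ per round, with the dimension, stationary variance and observation noise fixed. In that normalization, (1) is of order $\epsilon^{1/3}$, and it also gives the joint dependence on all the other parameters.

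Several of our ingredients come from earlier work. The conflict between earning and learning on the sphere is the basis of the static lower bound of Rusmevichientong and Tsitsiklis [8]. The term $d^{3/2}\rho^{1/2}$ is a recurring version of the burn-in cost studied by Zhu, Duchi and Van Roy [9]. Gornet *et al.* [10] proposed an exploration bonus based on the reduction of the Kalman error. We apply such a bonus to the difference of two actions, in the spirit of information-directed sampling [11] and its dueling version [12]. Gaussian widths of near-optimal action sets appear in [13].

## 2. PROBLEM FORMULATION

Let $d\ge2$, and let $\mathcal D\subset\mathbb R^d$ be compact with $L=\max_{x\in\mathcal D}\|x\|>0$. In round $t$ the learner chooses $x_t\in\mathcal D$ and observes $y_t$, where

$$
y_t=x_t^\top\theta_t+\eta_t,\qquad \theta_{t+1}=\alpha\theta_t+\rho\mu+\xi_t,\qquad \alpha=1-\rho\in(0,1).
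$$

The variables $\eta_t\sim\mathcal N(0,\sigma_e^2)$, $\xi_t\sim\mathcal N(0,\sigma_w^2I)$ and $\theta_1$ are independent, with $\sigma_w>0$ and $\sigma_e\ge0$. The state starts in its stationary law $\mathcal N(\mu,s^2I)$, where

$$
s^2=\sigma_w^2/q,\qquad q=\rho(2-\rho)\in[\rho,2\rho].
$$

As in [1], the learner knows the model parameters. Write $h(\theta)=\max_{x\in\mathcal D}x^\top\theta$. The expected instantaneous, cumulative and steady-state regrets are

$$
r_t=\mathbb E[h(\theta_t)-x_t^\top\theta_t],\qquad R_T=\sum_{t=1}^Tr_t,\qquad \bar r=\limsup_{T\to\infty}R_T/T.
$$

The letters $c$ and $C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

**Normalization.** Divide actions by $L$, states by $s$ and rewards by $Ls$. Then $L=1$, $\theta_t\sim\mathcal N(\mu,I)$ and $\xi_t\sim\mathcal N(0,qI)$. The observation variance becomes $\sigma^2=q\sigma_e^2/(L^2\sigma_w^2)$. Put

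$$
\nu^2=\sigma^2+q,\qquad \psi=\sqrt d\,\min\big\{1,\ dq+(dq\nu^2)^{1/3}\big\}.
$$

Since $\rho\le q\le2\rho$, the quantity $Ls\psi$ is within constant factors of $\Psi$. We use normalized units unless stated otherwise.

**Filtering.** Let $\mathcal F_t$ be generated by the learner's random seed and the observations before round $t$. Thus $x_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the state $\theta_t$ has law $\mathcal N(m_t,P_t)$, where $m_1=\mu$, $P_1=I$ and

$$
m_{t+1}=\alpha\big(m_t+K_t(y_t-x_t^\top m_t)\big)+\rho\mu,\qquad
P_{t+1}=\alpha^2(P_t-K_tx_t^\top P_t)+qI. \tag{2}
$$

Here $K_t=P_tx_t/(x_t^\top P_tx_t+\sigma^2)$, with $K_t=0$ if $x_t=0$. In particular, $P_t\succeq qI$.

## 3. REGRET LOWER BOUND

Throughout this section, $\mu=0$ and $\mathcal D$ is the unit sphere.

**Theorem 1.** *On this instance, every policy satisfies $R_T\ge cT\psi$ for all $T\ge1$.*

The proof uses two obstacles to tracking the state. A short window contains too few observations to cover all directions. Over a longer window, a policy with small regret plays nearly parallel actions, which reveal little about the orthogonal directions.

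### 3.1. A limit on the precision of the filter

**Lemma 1.** *Let $n$ be an integer with $1\le n\le1/\rho$, and let $\mathcal W_t=\{j\ge1:t-n<j<t\}$. Under any policy,*

$$
P_t^{-1}\preceq\frac8{nq}I+\frac{16}{\nu^2}\sum_{j\in\mathcal W_t}x_jx_j^\top .
$$

*Proof.* By (2), $P_t$ depends only on the past actions, so we may treat them as deterministic. Extend the stationary state process back to time $t_0=\min\{1,t-n\}$, without adding observations. All states and observations up to time $t$ are linear functions of a standard Gaussian vector $g$, formed from $\theta_{t_0}$ and the standardized noises.

Fix $v\in\mathbb R^d$. Suppose that a deterministic shift $g\mapsto g+a$ moves $\theta_t$ by $v$ and leaves $y_1,\dots,y_{t-1}$ unchanged. The linear form $v^\top P_t^{-1}(\theta_t-m_t)$ of $g$ has variance $v^\top P_t^{-1}v$, and the shift changes it by $v^\top P_t^{-1}v$. Cauchy–Schwarz therefore gives

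$$
v^\top P_t^{-1}v\le\|a\|^2 .
$$

To construct such a shift, let $c_j=(j-t+n)_+/n$ for $j\le t$. At most $n$ of the numbers $c_{j+1}-\alpha c_j$ are nonzero, and each lies in $[0,1/n+\rho]\subset[0,2/n]$.

If $\sigma^2\ge q$, move $\theta_j$ by $c_jv$, and move $\eta_j$ by $-c_jx_j^\top v$ for $j\in\mathcal W_t$. Then

$$
\|a\|^2\le\frac{4\|v\|^2}{nq}+\frac1{\sigma^2}\sum_{j\in\mathcal W_t}(x_j^\top v)^2 .
$$

If $\sigma^2<q$, leave the $\eta_j$ unchanged and move $\theta_j$ by $c_jv-p_j$. Here $p_j=c_j(x_j^\top v)x_j$ for $j\in\mathcal W_t$, and $p_j=0$ otherwise. The observations do not change, because $\|x_j\|=1$. Since $\sum_j\|p_{j+1}-\alpha p_j\|^2\le4\sum_j\|p_j\|^2$,

$$
\|a\|^2\le\frac{8\|v\|^2}{nq}+\frac8q\sum_{j\in\mathcal W_t}(x_j^\top v)^2 .
$$

The lemma follows from $\max\{\sigma^2,q\}\ge\nu^2/2$. □

### 3.2. From estimation error to regret

*Proof of Theorem 1.* For a unit vector $x$ and $\theta\ne0$, the loss $\ell(x,\theta)=\|\theta\|-x^\top\theta$ satisfies

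$$
\ell(x,\theta)=\frac{\|\theta\|}2\Big\|x-\frac\theta{\|\theta\|}\Big\|^2\ge\frac{\|(I-xx^\top)\theta\|^2}{2\|\theta\|}. \tag{3}
$$

Let $\Pi_t=I-x_tx_t^\top$. Cauchy–Schwarz and $\mathbb E\|\theta_t\|\le\sqrt d$ give $(\mathbb E\|\Pi_t\theta_t\|)^2\le2\sqrt d\,r_t$.

A centered Gaussian vector $Y$ has $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$, so Hölder's inequality gives $(\mathbb E\|Y\|)^2\ge\mathbb E\|Y\|^2/3$. By symmetry and convexity, adding a constant vector to $Y$ cannot decrease $\mathbb E\|Y\|$. Applying these facts conditionally on $\mathcal F_t$, we obtain

$$
\Big(\mathbb E\sqrt{\operatorname{tr}(\Pi_tP_t)}\Big)^2\le6\sqrt d\,r_t. \tag{4}
$$

Write $z=R_T/(T\sqrt d)$.

*Step 1: short windows.* Take $n=\lfloor\min\{d/2,1/\rho\}\rfloor\ge1$, so that $nq\ge\min\{dq,1\}/4$. The subspace orthogonal to $x_t$ and to all $x_j$ with $j\in\mathcal W_t$ has dimension at least $d-n\ge d/2$. By Lemma 1, each unit vector $v$ in it satisfies $v^\top P_tv\ge1/(v^\top P_t^{-1}v)\ge nq/8$. Hence $\operatorname{tr}(\Pi_tP_t)\ge dnq/16$, and (4) gives

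$$
z\ge\frac{\min\{dq,1\}}{384}\ge\frac q{384}. \tag{5}
$$

*Step 2: general windows.* Let $n$ be any integer in $[1,1/\rho]$. Put $U_t=\operatorname{tr}(\Pi_tP_t^{-1})$ and $A_t=\sum_{j\in\mathcal W_t}\|x_t-x_j\|^2$. Since $\|\Pi_tx_j\|\le\|x_t-x_j\|$, Lemma 1 gives

$$
U_t\le\frac{8d}{nq}+\frac{16A_t}{\nu^2}. \tag{6}
$$

By Cauchy–Schwarz, $\operatorname{tr}(\Pi_tP_t)\,U_t\ge(d-1)^2$. Jensen's inequality and (4) then yield

$$
d^{3/2}\lesssim r_t\big(\mathbb E\sqrt{U_t}\big)^2. \tag{7}
$$

Next we bound $A_t$. By (3),

$$
\|\theta_t\|\,\|x_t-x_j\|^2\le4\ell(x_t,\theta_t)+4\ell(x_j,\theta_t).
$$

For $j\in\mathcal W_t$, the state equation gives

$$
\mathbb E\ell(x_j,\theta_t)=r_j+(1-\alpha^{t-j})\mathbb E[x_j^\top\theta_j]\le r_j+nq\sqrt d .
$$

The chi distribution satisfies $\mathbb E\|\theta_t\|^{-1}=\mathbb E\|\theta_t\|/(d-1)\le2/\sqrt d$. Thus

$$
\big(\mathbb E\sqrt{A_t}\big)^2\le\mathbb E\|\theta_t\|^{-1}\ \mathbb E\big[\|\theta_t\|A_t\big]\le\frac8{\sqrt d}\sum_{j\in\mathcal W_t}\big(r_t+r_j+nq\sqrt d\big).
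$$

Together with (6) and (7), this shows that $d^{3/2}\lesssim r_tb_t$, where

$$
b_t=\frac d{nq}+\frac1{\nu^2\sqrt d}\sum_{j\in\mathcal W_t}\big(r_t+r_j+nq\sqrt d\big).
$$

Take square roots, average over $t\le T$, and apply Cauchy–Schwarz. Each index $j$ lies in at most $n$ windows, so for a universal constant $C_1$,

$$
1\le C_1z\left(\frac1{nq}+\frac{n(z+nq)}{d\nu^2}\right). \tag{8}
$$

*Step 3: choice of window.* If $z>1/(4C_1)$, the theorem holds. Otherwise $n=\lceil2C_1z/q\rceil$ lies in $[1,1/\rho]$, and $C_1z/(nq)\le1/2$. By (5), we also have $nq\le2C_1z+q\lesssim z$. Now (8) gives $z^3\gtrsim dq\nu^2$. Combining this with (5) proves the theorem. □

For $d\ge3$, the same bound holds for every $\mu$. It suffices to use the unit sphere of a $(d-1)$-dimensional subspace orthogonal to $\mu$.

## 4. PROPOSED METHOD AND REGRET BOUND

Now let $\mathcal D$ and $\mu$ be arbitrary. From here on, $Z\sim\mathcal N(0,I)$ is independent of everything else. Define

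$$
\|v\|_{\mathcal D}=\max_{x\in\mathcal D}|x^\top v|,\qquad \omega=\mathbb E\|Z\|_{\mathcal D}\in\big[\sqrt{2/\pi},\sqrt d\,\big].
$$

Playing $x$ and then $x'$ provides a measurement of $(x-x')^\top\theta_t$ with noise variance $O(\nu^2)$. We score such a measurement by $\Gamma_t(x-x')$ and give the score a price $B$, where

$$
\Gamma_t(u)=\frac{\|P_tu\|^2}{u^\top P_tu+\nu^2},\qquad
B=\max\left\{10^4\omega,\ \Big(\frac{\omega\nu^2}{dq^2}\Big)^{1/3}\right\}. \tag{9}
$$

> **Algorithm 1** Paired Kalman Exploration
>
> Set $m_1=\mu$ and $P_1=I$. For $t=1,3,5,\dots$:
>
> 1. Choose $(x,x')\in\mathcal D^2$ maximizing $(x+x')^\top m_t+B\,\Gamma_t(x-x')$, breaking ties measurably.
> 2. Play $x_t=x$ and $x_{t+1}=x'$.
> 3. Update the filter by (2) after each observation.

**Theorem 2.** *Let $\rho\le1/2$. For every compact action set, every $\mu$ and every $T\ge1$, Algorithm 1 satisfies*

$$
R_T\le C\Big(T+\frac1\rho\Big)\Big(\omega dq+(\omega d^2q\nu^2)^{1/3}\Big).
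$$

Section 4.1 bounds the total score that the algorithm can collect. This controls the regret whenever the bonus of the chosen pair exceeds its expected regret. Sections 4.2 and 4.3 show that in the remaining rounds the greedy action has small regret on average.

### 4.1. The exploration budget

**Lemma 2.** *If $\rho\le1/2$, then for every odd $t$,*

$$
\operatorname{tr}P_{t+2}\le\operatorname{tr}P_t+3dq-\Gamma_t(x_t-x_{t+1})/160 .
$$

*Proof.* Condition on $\mathcal F_t$, which fixes $x=x_t$, $x'=x_{t+1}$ and $u=x-x'$. The vector $(\theta_{t+2},y_t,y_{t+1})$ is then Gaussian. The covariance of $\theta_{t+2}$ has trace at most $\operatorname{tr}P_t+2dq$, which settles the case $u=0$.

For $u\ne0$, consider

$$
\zeta=y_t-\frac{y_{t+1}-\rho\,x'^\top\mu}\alpha=u^\top\theta_t+\eta_t-\frac{x'^\top\xi_t+\eta_{t+1}}\alpha .
$$

Its variance is positive and lies between $q\|x'\|^2$ and $5(u^\top P_tu+\nu^2)$. Its covariance with $\theta_{t+2}$ is $\alpha^2P_tu-qx'$. Observing $\zeta$ therefore reduces the trace by

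$$
\frac{\|\alpha^2P_tu-qx'\|^2}{\operatorname{Var}\zeta}
\ge\frac{\alpha^4\|P_tu\|^2/2-q^2\|x'\|^2}{\operatorname{Var}\zeta}
\ge\frac{\Gamma_t(u)}{160}-q .
$$

Observing both $y_t$ and $y_{t+1}$ reduces it at least as much. □

### 4.2. Average curvature of the optimal reward

For $\Lambda>0$, define the second difference

$$
H_\Lambda(\theta)=h(\theta+\sqrt\Lambda Z)+h(\theta-\sqrt\Lambda Z)-2h(\theta).
$$

It is nonnegative because $h$ is convex. The next proof uses the Gaussian rotation of Maurey and Pisier [14].

**Lemma 3.** *Let $\theta\sim\mathcal N(\mu,I)$ be independent of $Z$. Then $\mathbb EH_\Lambda(\theta)\le2\omega\Lambda$. Moreover, for all $b\ge4\omega\Lambda$,*

$$
\mathbb E\big(H_\Lambda(\theta)-b\big)_+\lesssim\omega\Lambda^{5/2}/b^3 .
$$

*Proof.* Write $H=H_\Lambda(\theta)$. For $b\ge4\omega\Lambda$ we have $(H-b)_+\le8(H-2\omega\Lambda)_+^4/b^3$. It therefore suffices to prove the bound on the mean, together with

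$$
\mathbb E(H-2\omega\Lambda)_+^4\lesssim\omega\Lambda^{5/2}. \tag{10}
$$

The seminorm $\|\cdot\|_{\mathcal D}$ is 1-Lipschitz, so Gaussian concentration gives $\mathbb E(\|Z\|_{\mathcal D}-\omega)^4\lesssim1$. If $\Lambda\ge1$, both claims follow from $H\le2\sqrt\Lambda\|Z\|_{\mathcal D}$.

Let $\Lambda<1$. Set $X=\theta-\mu$ and

$$
X_\tau=X\cos\tau+Z\sin\tau,\qquad f(\tau)=h(\mu+X_\tau),\qquad M=\|X\|_{\mathcal D}+\|Z\|_{\mathcal D}.
$$

Then $\|X_\tau\|_{\mathcal D}\le M$ for all $\tau$. Also $\mathbb EM=2\omega$, $\mathbb E(M-2\omega)^4\lesssim1$ and $\mathbb EM^4\lesssim\omega^4$.

Put $\phi=\arctan\sqrt\Lambda\le\sqrt\Lambda$. Since $X\pm\sqrt\Lambda Z=\sqrt{1+\Lambda}\,X_{\pm\phi}$ and $\sqrt{1+\Lambda}\le1+\Lambda/2$,

$$
H\le J+\Lambda M,\qquad\text{where } J=f(\phi)+f(-\phi)-2f(0). \tag{11}
$$

The function $f$ is a maximum of functions whose second derivatives are at least $-M$. Hence $f(\tau)+M\tau^2/2$ is convex, and the right derivative $v$ of $f$ satisfies

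$$
v(\tau-\phi)-v(\tau)\le M\phi,\qquad J=\int_0^\phi\big(v(\tau)-v(\tau-\phi)\big)\,d\tau. \tag{12}
$$

For fixed $\tau$, the vectors $X_\tau$ and $\dot X_\tau=-X\sin\tau+Z\cos\tau$ are independent standard Gaussians. Almost surely $v(\tau)=\nabla h(\mu+X_\tau)^\top\dot X_\tau$, and $\|\nabla h\|\le1$. So the law of $v(\tau)$ does not depend on $\tau$, and $\mathbb Ev(\tau)^4\le3$. In particular $\mathbb EJ=0$, and (11) gives $\mathbb EH\le2\omega\Lambda$.

To prove (10), we balance the upward moves of $v$ against its downward moves, which (12) controls. Let $U=v(\tau-\phi)$, $V=v(\tau)$ and $\chi(y)=y|y|^3$. We have $(V-U)_+^4\le8(\chi(V)-\chi(U))_+$ pointwise, and $\mathbb E\chi(U)=\mathbb E\chi(V)$. Hence

$$
\begin{aligned}
\mathbb E(V-U)_+^4&\le8\,\mathbb E\big(\chi(V)-\chi(U)\big)_+=8\,\mathbb E\big(\chi(U)-\chi(V)\big)_+\\
&\le32\phi\,\mathbb E\big[M(|U|^3+|V|^3)\big]\lesssim\omega\phi ,
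\end{aligned}
$$

where the last step is Hölder's inequality. Applying Jensen's inequality to the integral in (12) gives $\mathbb EJ_+^4\lesssim\omega\phi^5\le\omega\Lambda^{5/2}$. Finally, (11) gives $(H-2\omega\Lambda)_+\le J_++\Lambda|M-2\omega|$, and (10) follows. □

### 4.3. Regret when exploration does not pay

Define

$$
\Delta_t(x)=\mathbb E[h(\theta_t)\mid\mathcal F_t]-x^\top m_t,\qquad G_t=\min_{x\in\mathcal D}\Delta_t(x)\ge0 .
$$

Thus $\Delta_t(x)$ is the conditional regret of $x$, and $G_t$ is that of a greedy action. Let $\mathcal E_t\in\mathcal F_t$ be the event

$$
B\,\Gamma_t(x-x')\le\Delta_t(x)+\Delta_t(x')\quad\text{for all }x,x'\in\mathcal D. \tag{13}
$$

We use the Sudakov–Fernique inequality in the following form [15]. If $(X_i)$ and $(Y_i)$ are finite Gaussian families with $\mathbb EX_i=\mathbb EY_i$ and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.

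**Lemma 4.** *If $B\ge10^4\omega$, then*

$$
\mathbb E[G_t\mathbf 1_{\mathcal E_t}]\lesssim\sqrt{\frac{\omega d\nu^2}B}+\frac\omega{B^2}.
$$

*Proof.* In Steps 1–3, fix a history in $\mathcal E_t$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and drop the other time indices. Let $e=\theta-m$, and let $x_0$ minimize $\Delta$. For $a>0$, put

$$
S_a=\{x\in\mathcal D:\Delta(x)\le a\},\qquad w_a(v)=\max_{x\in S_a}(x-x_0)^\top v,
$$

with $w_a=0$ if $S_a$ is empty. A nonempty $S_a$ is compact and contains $x_0$.

*Step 1: variances of near-optimal differences.* Let $\lambda\ge4a/B$ and $\delta^2=4a\nu^2/(B\lambda)$. We claim that every difference $u$ of two points of $S_a$ satisfies

$$
u^\top Pu\le\max\{\lambda\|u\|^2,\delta^2\}. \tag{14}
$$

Indeed, suppose that $V=u^\top Pu>\lambda\|u\|^2$. By Cauchy–Schwarz and (13),

$$
V^2\le\|u\|^2\|Pu\|^2\le\frac V\lambda\cdot\frac{2a}B(V+\nu^2)\le\frac{V^2}2+\frac{V\delta^2}2 .
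$$

Hence $V\le\delta^2$.

*Step 2: comparison with isotropic noise.* We show that

$$
\mathbb E_t\big(w_a(e)-a/4\big)_+\le\mathbb E_t\big(H_{576\lambda}(\theta)-a\big)_++\mathbb E\big(\delta\|Z\|-a/8\big)_+ . \tag{15}
$$

We may assume that $S_a$ is nonempty. Choose a maximal set $Q\subset S_a$ that contains $x_0$ and whose distinct points are more than $\delta$ apart in the norm $\|P^{1/2}\cdot\|$. It is finite by compactness. By maximality,

$$
w_a(e)\le\max_{x\in Q}(x-x_0)^\top e+\delta\|P^{-1/2}e\|, \tag{16}
$$

and $P^{-1/2}e$ is conditionally standard Gaussian.

By (14), all differences $u$ of points of $Q$ satisfy $u^\top Pu\le\lambda\|u\|^2$. Apply Sudakov–Fernique to the families $(x-x_0)^\top e-a/8$ and $\sqrt\lambda(x-x_0)^\top Z-a/8$, indexed by $x\in Q$, with the constant $0$ added to each. The variance condition also holds for this extra element, since $x_0\in Q$. We obtain

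$$
\mathbb E_t\Big(\max_{x\in Q}(x-x_0)^\top e-a/8\Big)_+\le\mathbb E_t\big(\sqrt\lambda\,w_a(Z)-a/8\big)_+ . \tag{17}
$$

For every $x\in S_a$, the definition of $h$ gives

$$
H_{576\lambda}(\theta)\ge24\sqrt\lambda\,(x-x_0)^\top Z+(x+x_0)^\top\theta-2h(\theta).
$$

Average over $\theta$ with $Z$ fixed, use $\Delta(x)+\Delta(x_0)\le2a$, and then maximize over $x$. The result is

$$
\mathbb E_t\big[H_{576\lambda}(\theta)-a\,\big|\,Z\big]\ge24\big(\sqrt\lambda\,w_a(Z)-a/8\big).
$$

By Jensen's inequality, the right side of (17) is at most $\mathbb E_t(H_{576\lambda}(\theta)-a)_+$. Together with (16), this proves (15).

*Step 3: splitting actions by their regret.* Let $a_0=\sqrt{\omega d\nu^2/B}$ and $a_j=2^ja_0$. For any $x\in\mathcal D$, since $\Delta(x)\ge G$,

$$
(x-x_0)^\top\theta=(x-x_0)^\top e-\big(\Delta(x)-G\big)\le(x-x_0)^\top e-\frac{\Delta(x)}2+\frac G2 .
$$

Let $j\ge0$ be the least index with $x\in S_{a_j}$. If $j\ge1$, then $\Delta(x)/2>a_j/4$. If $j=0$, we use only $\Delta(x)\ge0$. Maximizing over $x$ gives

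$$
h(\theta)-x_0^\top\theta\le\frac G2+\frac{a_0}4+\sum_{j\ge0}\big(w_{a_j}(e)-a_j/4\big)_+ .
$$

The left side has conditional mean $G$. Thus, on $\mathcal E_t$,

$$
G\le\frac{a_0}2+2\sum_{j\ge0}\mathbb E_t\big(w_{a_j}(e)-a_j/4\big)_+ . \tag{18}
$$

*Step 4: averaging over histories.* Apply (15) at level $a_j$ with the deterministic values

$$
\lambda_j=\max\Big\{\frac{4a_j}B,\ \frac{2^{-j/2}a_0}\omega\Big\},\qquad
\delta_j^2=\frac{4a_j\nu^2}{B\lambda_j}\le\frac{4\cdot2^{3j/2}a_0^2}d .
$$

Insert the result in (18) and integrate over $\mathcal E_t$. All terms are nonnegative, so

$$
\mathbb E[G_t\mathbf 1_{\mathcal E_t}]\le\frac{a_0}2+2\sum_{j\ge0}\mathbb E\big(\delta_j\|Z\|-a_j/8\big)_++2\sum_{j\ge0}\mathbb E\big(H_{576\lambda_j}(\theta_t)-a_j\big)_+ .
$$

For the first sum, use $(y-b)_+\le y^6/b^5$ and $\mathbb E\|Z\|^6\le15d^3$. Its $j$th term is $O(2^{-j/2}a_0)$, so the sum is $O(a_0)$.

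For the second sum, recall that actions do not affect the state. The unconditional law of $\theta_t$ is therefore $\mathcal N(\mu,I)$, and Lemma 3 applies. By its bound on the mean, the indices with $\lambda_j=2^{-j/2}a_0/\omega$ contribute $O(a_0)$ in total.

For the other indices, $\lambda_j=4a_j/B$, and so $4\omega\cdot576\lambda_j=9216\,\omega a_j/B\le a_j$. Both bounds of Lemma 3 then apply, and they give

$$
\mathbb E\big(H_{576\lambda_j}(\theta_t)-a_j\big)_+\lesssim\frac\omega{B^2}\min\big\{Ba_j,\ (Ba_j)^{-1/2}\big\}.
$$

The numbers $Ba_j$ double with $j$, so these terms sum to $O(\omega/B^2)$. □

### 4.4. The minimax rate

*Proof of Theorem 2.* At an odd time $t$, the chosen pair minimizes $\Delta_t(x)+\Delta_t(x')-B\Gamma_t(x-x')$. Outside $\mathcal E_t$ the minimum is negative. It is always at most $2G_t$, the value of playing a greedy action twice. Hence

$$
\Delta_t(x_t)+\Delta_t(x_{t+1})\le B\Gamma_t(x_t-x_{t+1})+2G_t\mathbf 1_{\mathcal E_t}. \tag{19}
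$$

We have $r_t=\mathbb E\Delta_t(x_t)$. Since $x_{t+1}$ is $\mathcal F_t$-measurable and the state is stationary,

$$
r_{t+1}=\mathbb E\Delta_t(x_{t+1})+\rho\,\mathbb E\big[x_{t+1}^\top(\theta_t-\mu)\big]\le\mathbb E\Delta_t(x_{t+1})+\rho\omega .
$$

By Lemma 2 and $\operatorname{tr}P_1=d$, the scores of the first $k$ pairs sum to at most $160(d+3dqk)$. Sum (19) over the first $\lceil T/2\rceil$ pairs and apply Lemma 4. Since $\rho\omega\le Bdq$,

$$
R_T\lesssim Bd+T\left(Bdq+\sqrt{\frac{\omega d\nu^2}B}+\frac\omega{B^2}\right).
$$

Let $\beta=(\omega d^2q\nu^2)^{1/3}$. The choice of $B$ in (9) gives

$$
Bdq\le10^4\omega dq+\beta,\qquad\sqrt{\frac{\omega d\nu^2}B}\le\beta,\qquad\frac\omega{B^2}\le\frac{\beta q}{\nu^2}\le\beta .
$$

Finally, $Bd\le Bdq/\rho$. □

We now return to the original units and state the main result.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for all $d\ge2$, $\rho\in(0,1)$, $L,\sigma_w>0$, $\sigma_e\ge0$ and $T\ge1/\rho$,*

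$$
c\,\Psi\le\sup_{\mathcal D,\mu}\ \inf_{\text{policies}}\frac{R_T}T\le C\,\Psi .
$$

*Here $\Psi$ is given by (1), and $\mathcal D$ ranges over compact sets with $\max_{x\in\mathcal D}\|x\|=L$. The same bounds hold with $\bar r$ in place of $R_T/T$.*

*Proof.* Normalize as in Section 2. The lower bound is Theorem 1.

If $dq+(dq\nu^2)^{1/3}\ge1$, always play a maximizer of $x^\top\mu$. Then $r_t=\mathbb Eh(\theta_t)-h(\mu)\le\omega\le\sqrt d=\psi$.

Otherwise $\rho\le q<1/d\le1/2$. Theorem 2 and $\omega\le\sqrt d$ then give $R_T\lesssim(T+1/\rho)\psi$.

Neither policy depends on $T$, so the bounds also hold for $\bar r$. □

Theorem 2 is stronger for action sets of small width. For example, $\omega\le\sqrt{2\log(2|\mathcal D|)}$ when $\mathcal D$ is finite.

## 5. COMPARISON WITH EARLIER BOUNDS

Suppose that $\sigma_e\le L\sigma_w$. This includes the equal-noise setting of [1] when $L\ge1$. The table gives the minimax regret in units of $L\sigma_w$, and the factors by which it improves the two bounds of [1]. Constants are omitted.

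| Regime | Minimax regret | Gain in the lower bound | Gain in the upper bound |
|---|---|---|---|
| $\rho\ge1/d$ | $\sqrt{d/\rho}$ | $1/\rho$ | $1$ |
| $1/d^2\le\rho\le1/d$ | $d^{3/2}\rho^{1/2}$ | $d$ | $1/(d\rho)$ |
| $\rho\le1/d^2$ | $d^{5/6}\rho^{1/6}$ | $(d/\rho)^{1/3}$ | $(d\rho^2)^{-1/3}$ |

The rate is largest near $\rho=1/d$. It tends to zero as $\rho\to0$, even though the stationary variance of the state diverges.

The better upper bound requires a different algorithm. The policy of [1] plays a maximizer of $x^\top m_t$, and its worst-case regret is as large as the bound given there.

**Proposition 1.** *For all $d\ge2$, $\rho$, $L$, $\sigma_w$ and $\sigma_e$, there are $\mathcal D$ and $\mu$ for which the greedy policy based on (2) has $\bar r\ge cL\sigma_w\sqrt{d/\rho}$.*

*Proof.* In normalized units, take

$$
\mathcal D=\{0\}\cup\big\{(1,v)/\sqrt2:\ v\in\mathbb R^{d-1},\ \|v\|=1\big\},\qquad\mu=(-\tfrac12,0,\dots,0).
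$$

When $m_t=\mu$, the unique greedy action is $0$, and (2) gives $m_{t+1}=\mu$. So the policy plays $0$ forever. A standard Gaussian vector in $\mathbb R^{d-1}$ has expected norm at least $\sqrt{2(d-1)/\pi}$. Therefore

$$
r_t=\mathbb Eh(\theta_t)\ge\frac{\sqrt{2(d-1)/\pi}-1/2}{\sqrt2}\ge\frac{\sqrt d}{10}.
$$

Multiplying by $Ls$ completes the proof. □

## 6. CONCLUSION

We determined the minimax steady-state regret of the Gaussian mean-reverting linear bandit up to universal constants, jointly in the dimension, the reversion rate, the action radius and both noise levels. The sphere is a hardest action set up to constants. Paired Kalman exploration attains the rate, except in the regime where a fixed action already does.

The policy needs the model parameters and a maximization over pairs of actions, which may be expensive for large action sets. We have not optimized the constants. The projected dynamics also considered in [1] have non-Gaussian posteriors and are not covered by our analysis.
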